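# Lower bounds on the distance between marginal likelihoods and regular score metrics

Claude

*Autonomous unpublished manuscript*

In the algebraic approach to learning Bayesian networks [Studený 2002], an acyclic directed graph (DAG) $G$ is replaced by its *standard imset* $u_G$. Every *regular* score metric, that is, every decomposable and score-equivalent one, then becomes an affine function of $u_G$. That paper defines the models for general sample spaces and guesses that the *logarithm of the marginal likelihood* (LML) is regular under suitable assumptions. This is true for Dirichlet and normal-Wishart priors.

This contribution asks how nearly it can be true for nonparametric priors. There are at least three nodes, the sample spaces are compact, and one of them is infinite. The conditional densities are continuous and a priori independent, and their priors have full support.

The first result is that, for all such priors, the LML values of two equivalent DAGs differ on suitable data by an amount *linear* in the data length $d$, for infinitely many $d$.

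The second result concerns data sampled from one fixed distribution. It also needs a polynomial prior mass condition, one non-atomic variable and two further variables with at least three values. For a suitable continuous density, the difference then almost surely exceeds $d/(\ln d\,(\ln\ln d)^2)$ infinitely often.

An example shows that the first order is optimal and the second is optimal up to the iterated logarithm.

## Priors

- $\mathbf X_i$, $i\in N$, are compact metric spaces with at least two points.
- $\mu_i$ is a probability measure on $\mathbf X_i$, positive on non-empty open sets. Densities refer to these measures.
- A *kernel* for $i$ given $C\subseteq N\setminus\{i\}$ is a continuous function $q(x_i|x_C)\ge0$ which integrates to 1 in $x_i$.
- A *prior* $\pi_G$ is a Borel distribution of kernels $\theta_{i|pa(i)}$, $i\in N$. It does not depend on $d$.
- Data $D$ consist of $d$ *rows* $x^1,\dots,x^d\in\mathbf X_N$.

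$$\mathsf{LML}(G,D)=\ln\int\prod_{k=1}^d\prod_{i\in N}\theta_{i|pa(i)}(x^k_i|x^k_{pa(i)})\;d\pi_G .$$

Three conditions will be used. In the last two, $\theta$ is any one of the random kernels and $q$ is a kernel of the same type.

- **(I) Independence.** The kernels $\theta_{i|pa(i)}$ are independent under $\pi_G$.
- **(S) Full support.** $\pi_G(\theta\ge e^{-\varepsilon}q)>0$ for all $q$ and all $\varepsilon>0$.
- **(R) Polynomial prior mass.** For every Lipschitz $q$ there is $r>0$ such that $\pi_G(\theta\ge e^{-\varepsilon}q)\ge\exp(-\varepsilon^{-r})$ for small $\varepsilon$.

Condition (I) is the global independence of [Spiegelhalter Lauritzen 1990], which makes LML a sum over nodes. Condition (S) holds if the prior charges every uniform neighbourhood of every positive kernel. It makes the marginal likelihood positive, so LML is finite almost everywhere.

Conditions like (R) are the usual way to obtain posterior convergence rates [Ghosal et al. 2000]. Approximation by Lipschitz kernels shows that (R) implies (S). No relation between the priors of distinct DAGs is assumed.

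## The gap between equivalent DAGs

Fix nodes $a,b,c$, with values $x,y,z$. Consider two DAGs in which all other nodes are isolated:

$$K:\ a\to b,\ a\to c,\ b\to c,\qquad L:\ a\to b,\ a\to c,\ c\to b .$$

They are equivalent, so $u_K=u_L$. Put

$$\Gamma(D)=\mathsf{LML}(K,D)-\mathsf{LML}(L,D).$$

Any score-equivalent metric, in particular any metric of the form $constant(D)-\langle t_D,u_G\rangle$, differs from LML by at least $|\Gamma(D)|/2$ at $K$ or at $L$. It therefore suffices to bound $|\Gamma|$ from below.

- $\Delta(d)$ is the essential supremum of $|\Gamma|$ over data of length $d$.
- $\Gamma_d$ is the value of $\Gamma$ on the first $d$ rows of an infinite i.i.d. sample.

**Theorem 1** There is an absolute constant $\kappa>0$ such that, if $\mathbf X_a$ is infinite and $\pi_K,\pi_L$ satisfy (I) and (S), then
$$\limsup_{d\to\infty}\Delta(d)/d\ge\kappa .$$

**Theorem 2** Let $\mu_a$ be non-atomic, let $\mathbf X_b$ and $\mathbf X_c$ have at least three points each, and let $\pi_K,\pi_L$ satisfy (I) and (R). Let $\omega>0$ be non-decreasing with $\sum_d\omega(d)/d^2<\infty$. Then there is a continuous density, factorizing according to both $K$ and $L$, under which almost surely
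$$|\Gamma_d|>\omega(d)\quad\text{for infinitely many }d .$$

**Theorem 3** Let $N=\{a,b,c\}$, let $\mathbf X_a=\{0,1\}^{\mathbb N}$ have its usual metric, let $\mathbf X_b,\mathbf X_c$ be finite, and let all $\mu_i$ be uniform. There are priors satisfying (I) and (R) such that $\Delta(d)=O(d)$ and, under every bounded density, $\Gamma_d=O(d/\ln d)$ almost surely.

Both lower bounds come from one idea. If $c$ is an imperfect copy of $b$, then $K$ pays once for learning the dependence on $a$, while $L$ pays twice.

## Earlier work

Regularity of LML for Dirichlet priors is due to [Heckerman et al. 1995]. A general formula, which includes the Gaussian case, is in [Geiger Heckerman 2002]. That paper, [Geiger Heckerman 1997] and [Rusakov Geiger 2001] determine which priors allow *exact* score equivalence in these parametric models.

For Gaussian process networks [Friedman Nachman 2000], score equivalence is known to fail [Giudice et al. 2023]. There, additive noise gives equivalent DAGs different statistical models.

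The closest work I know is [Dhir et al. 2024]. It treats two nodes whose two models may coincide, and shows that equal marginal likelihoods require the prior to satisfy (I) in both directions. These papers give no lower bound on the growth of the gap that holds for all priors.

## Worst-case data I

Fix the $x$-values of all $d$ rows. For $G\in\{K,L\}$, let $R_G$ be the distribution of the $y$- and $z$-values obtained by drawing kernels from $\pi_G$ and sampling from them.

**Observation 1** Under (I) and (S), $e^{-2\Delta(d)}R_L\le R_K\le e^{2\Delta(d)}R_L$ for every choice of the $x$-values.

*Proof.* The two marginal likelihoods agree within a factor $e^{\Delta(d)}$, and so do their marginals. By (I), $R_G$ is the conditional distribution given the $x$-values. For each event, the inequalities thus hold for almost all $x$-values. Both sides are continuous in these values by bounded convergence, so the inequalities hold everywhere. ∎

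Suppose that Theorem 1 is false. Then for every $j$ there is a system of spaces and priors satisfying its assumptions, with $\Delta(d)\le d/j$ for large $d$. The following objects are chosen in the $j$-th system, and limits refer to $j\to\infty$. The *mirror* of an object or statement is obtained by exchanging $(b,K)$ with $(c,L)$.

- $v_0,v_1$ are continuous densities on $\mathbf X_b$ with disjoint closed supports. The function $h:\mathbf X_b\to[0,1]$ is continuous and equals $i$ on the support of $v_i$.
- $w_0,w_1,h'$ are their mirrors on $\mathbf X_c$, and $w_t=(1-t)w_0+tw_1$.
- $q_\varphi(z|x,y)=w_{\varphi(h(y))}(z)$ for continuous $\varphi:[0,1]\to[0,1]$.
- $\mathcal P$ is the compact metrizable space of distributions on $[0,1]$.
- For $\alpha=(\alpha^0,\alpha^1)\in[0,1]^2$, $[\alpha]\in\mathcal P^2$ is the pair of distributions on $\{0,1\}$ with means $\alpha^0,\alpha^1$.

Take a non-isolated point $x_0\in\mathbf X_a$ and another point $x_1$. Define the following random distributions for $\nu,i\in\{0,1\}$.

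- Under $\pi_K$, $\xi^\nu$ is the distribution of $h(y)$ for $y\sim\theta_{b|a}(\cdot|x_\nu)$.
- Under $\pi_L$, $\tau^\nu_i$ is the distribution of $h(y)$ for $z\sim w_i$ and $y\sim\theta_{b|ac}(\cdot|x_\nu,z)$.

Thus $\xi\in\mathcal P^2$ and $\tau\in\mathcal P^4$. Let $\xi',\tau'$ be their mirrors. Put

$$O=\{p\in\mathcal P^2;\ \mathrm{mean}(p^1)-\mathrm{mean}(p^0)>1/2\},\qquad s=-\ln\pi_K(\xi\in O).$$

Some kernel equals $v_\nu$ at $x_\nu$ for both $\nu$, so $s<\infty$ by (S). Since kernels are continuous, $s\to\infty$ as $x_1\to x_0$. We can therefore choose $x_1$ so that $s\ge j$, so that $\Delta(d)\le d/j$ for $d\ge s$, and so that

$$\pi_K(\theta_{c|ab}\ge e^{-\varepsilon}q_\varphi)\ge e^{-o(s)},\qquad \pi_K(\theta_{b|a}\ge e^{-\varepsilon}v_1)\ge e^{-o(s)}\tag{1}$$

hold, together with their mirrors, for all fixed $\varphi$ and $\varepsilon$.

To arrange (1), it is enough to treat rational $\varepsilon$ and rational polynomials $\varphi$ with values in $(0,1)$. These countably many events do not involve $x_1$. Take $s$ so large that the first $j$ of them have probability at least $e^{-s/j}$.

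**Rates.** The next step is a standard device of large deviations [Dembo Zeitouni 1998]. Pass to a subsequence along which $-s^{-1}\ln\pi_K(\xi\in U)$ converges in $[0,\infty]$ for each $U$ in a countable base of $\mathcal P^2$. Let $A(p)$ be the supremum of these limits over $U\ni p$. Then $A\ge0$ is lower semicontinuous, and:

- every neighbourhood of $p$ has probability at least $e^{-(A(p)+o(1))s}$;
- if $\sigma<A(p)$, some neighbourhood of $p$ has probability at most $e^{-\sigma s}$ for large $j$.

Define $A',B,B'$ in the same way for $\xi',\tau,\tau'$. The definition of $s$, compactness of $\overline O$ and (1) give

$$\min_{\overline O}A\le1,\qquad A\ge1\text{ on }O,\qquad A([(1,1)])=A'([(1,1)])=0.\tag{2}$$

**Data.** For a constant $T\ge1$, take $\ell=\lceil Ts\rceil$ rows at $x_0$ and $\ell$ rows at $x_1$. By Observation 1,

$$e^{-o(s)}R_L\le R_K\le e^{o(s)}R_L.\tag{3}$$

By (I), $R_L$ has density $g(\mathbf z)\,m(\mathbf y|\mathbf z)$, where $g$ and $m$ are the prior means of $\prod\theta_{c|a}$ and $\prod\theta_{b|ac}$. For $\beta\in[0,1]^2$, let $W_\beta(\mathbf z)$ be the product density with factors $w_{\beta^\nu}$ in the rows at $x_\nu$. Let $R_\beta$ have density $W_\beta(\mathbf z)\,m(\mathbf y|\mathbf z)$.

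Write $\hat\xi,\hat\xi',\hat\tau$ for the empirical versions of $\xi,\xi',\tau$. For instance, $\hat\tau^\nu_i$ is the empirical distribution of $h(y)$ in the rows with $x=x_\nu$ and $h'(z)=i$, and is arbitrary if there are none.

**(D)** If $\sigma<A(p)$, then $p$ has a neighbourhood $V$ such that, for every sufficiently large $T$, $R_K(\hat\xi\in V)\le e^{-\sigma s}$ for large $j$. The same holds for $(A',R_L,\hat\xi')$ and, if $\beta\in(0,1)^2$, for $(B,R_\beta,\hat\tau)$.

To see this, condition on the kernels and apply Hoeffding's inequality to the row counts and to finitely many test functions. An empirical version is farther than $\eta$ from its target with probability at most $e^{-\rho\ell}$ for large $\ell$, where $\rho>0$ depends only on $\eta$ and $\beta$.

Now take $\sigma<\sigma_1<A(p)$ and a ball of radius $2\eta$ around $p$ with prior probability at most $e^{-\sigma_1s}$. Let $V$ be the concentric ball of radius $\eta$, and let $\rho T>\sigma_1$. This gives (D).

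## Worst-case data II

Two inequalities connect the rates. The first one passes from $K$ to $L$.

**Observation 2** Let $p\in\mathcal P^2$ and let $\varphi:[0,1]\to(0,1)$ be continuous. Put
$$\beta^\nu=\int\varphi\,dp^\nu,\qquad t_1^\nu=\frac{\varphi\,p^\nu}{\beta^\nu},\qquad t_0^\nu=\frac{(1-\varphi)\,p^\nu}{1-\beta^\nu}.$$
Then $A'([\beta])+B(t)\le A(p)$.

*Proof.* Assume $A(p)<\infty$, and take $\sigma'<A'([\beta])$ and $\sigma<B(t)$. By (D), there are a constant $T$ and neighbourhoods $V'\ni[\beta]$, $V\ni t$ such that the events $E'=\{\hat\xi'\in V'\}$ and $E=\{\hat\tau\in V\}$ satisfy
$$R_L(E')\le e^{-\sigma's},\qquad R_\beta(E)\le e^{-\sigma s}.$$

Fix $\varepsilon>0$ and a neighbourhood $U$ of $p$. Let $Q$ be the distribution of data when $\theta_{b|a}$ is drawn from its prior conditioned on $\xi\in U$, and $z$ is drawn from $q_\varphi$. If $U$ is small, then $Q(E\cap E')\to1$ and the $\mathbf z$-marginal of $Q$ has density at most $e^{2\varepsilon\ell}W_\beta$. By (I), (1) and (3),
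$$Q\le e^{(A(p)+2\varepsilon T+o(1))s}R_L .$$

Put $M=4e^{2\varepsilon\ell-\sigma's}$ and $E''=\{g\le MW_\beta\}$. Since $E'$ and $E''$ depend only on $\mathbf z$,
$$Q(E'\setminus E'')\le e^{2\varepsilon\ell}M^{-1}R_L(E')\le1/4 .$$
Moreover, $R_L(E\cap E'')\le MR_\beta(E)$. For large $j$ this gives
$$1/2\le Q(E\cap E'')\le e^{(A(p)-\sigma'-\sigma+4\varepsilon T+o(1))s}.$$
Let $j\to\infty$ and then $\varepsilon\to0$ to obtain $\sigma'+\sigma\le A(p)$. ∎

The second inequality passes back to $K$.

**Observation 3** Let $A([\beta])=0$ and $t\in\mathcal P^4$, and put $p^\nu=(1-\beta^\nu)t_0^\nu+\beta^\nu t_1^\nu$. Then $A(p)\le B(t)$.

*Proof.* Take $\sigma<A(p)$, choose $V$ and $T$ by (D), and fix $\varepsilon>0$. Let $\varphi$ be the identity. If $z$ is drawn from $q_\varphi$, its density at $x_\nu$ is $w_{\mathrm{mean}(\xi^\nu)}$. This is at least $e^{-\varepsilon}w_{\beta^\nu}$ when $\xi$ lies in a suitable neighbourhood of $[\beta]$, an event of probability $e^{-o(s)}$.

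Hence (I), (1) and (3) give $g\ge e^{-4\varepsilon\ell-o(s)}W_\beta$ almost everywhere, that is, $R_L\ge e^{-4\varepsilon\ell-o(s)}R_\beta$.

Under $R_\beta$, given that $\tau$ lies in a small neighbourhood of $t$, the probability of $\hat\xi\in V$ tends to 1. Using (3) again,
$$e^{-\sigma s}\ge R_K(\hat\xi\in V)\ge e^{-(B(t)+4\varepsilon T+o(1))s}.$$
Letting $j\to\infty$ and $\varepsilon\to0$ gives $\sigma\le B(t)$. ∎

*Proof of Theorem 1.* **Finite rates produce zero rates.** Let $A(p)<\infty$ and use the notation of Observation 2. Observation 3 with weights $(1,1)$ gives $A(t_1)\le B(t)$, so
$$A'([\beta])+A(t_1)\le A(p).$$
Apply the same inequality to the pair $t_1$ and the function $(\min\varphi)/(2\varphi)$. This reweighting returns $p$, so $A(p)\le A(t_1)$. Therefore $A'([\beta])=0$.

By (2), this applies to some $p\in\overline O$. With $\varphi(u)=(1+u)/3$ we get $\beta^0<\beta^1$. The mirror argument, applied to $[\beta]$, shows that the compact set
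$$\mathcal Z=\{\alpha\in[0,1]^2;\ A([\alpha])=0\}$$
contains a point with $\alpha^0<\alpha^1$.

**Zero rates reach $O$.** Choose $\alpha\in\mathcal Z$ maximizing $\alpha^1-\alpha^0$. Take an affine $\varphi$ with $\alpha^0<\varphi(0)<\varphi(1)<\alpha^1$. Observation 2 for $p=[\alpha]$ gives $B(t)=0$, and both $\beta^\nu$ lie strictly between $\alpha^0$ and $\alpha^1$.

Now mix $t_0,t_1$ with weights $\alpha$ instead of $\beta$. The result is $[\tilde\alpha]$, where
$$\tilde\alpha^\nu=\alpha^\nu+(\alpha^\nu-\beta^\nu)\,\frac{\alpha^\nu(1-\alpha^\nu)(\varphi(1)-\varphi(0))}{\beta^\nu(1-\beta^\nu)} .$$
By Observation 3, $\tilde\alpha\in\mathcal Z$. We have $\tilde\alpha^0\le\alpha^0$ and $\tilde\alpha^1\ge\alpha^1$, and one inequality is strict unless $\alpha=(0,1)$. Maximality forces $\alpha=(0,1)$. But $[(0,1)]\in O$, which contradicts (2). ∎

## Sampled data I

Assume the hypotheses of Theorem 2. Let the rows be i.i.d. with a density $f$ which factorizes according to $G$ into kernels $q_i$. The *loss* at node $i$ is

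$$\lambda_i^G(f,d)=\mathsf E\,\ln\frac{\prod_{\rm rows}q_i}{\int\prod_{\rm rows}\theta_{i|pa(i)}\,d\pi_G}.$$

It is a mean Kullback-Leibler divergence given the values of the parents, so it is non-negative. It is the redundancy of a Bayes mixture, as in [Clarke Barron 1990]. By (I), $\mathsf E\,\Gamma_d$ is the total loss of $L$ minus the total loss of $K$.

For every kernel $q$ and all data,

$$\int\prod\theta\,d\pi_G\ \ge\ e^{-\varepsilon d}\,\pi_G(\theta\ge e^{-\varepsilon}q)\prod q .\tag{4}$$

Thus every loss is $o(d)$. If $q$ is Lipschitz, the choice $\varepsilon=d^{-1/(r+1)}$ makes the factor before $\prod q$ at least $\exp(-O(d^\gamma))$ for some $\gamma\in[1/2,1)$.

Choose Lipschitz densities $v_0,v_1,v_*$ on $\mathbf X_b$ with disjoint closed supports, and likewise $w_0,w_1,w_*$ on $\mathbf X_c$. Let $\mathcal C$ be the complete metric space of continuous functions $p:\mathbf X_a\to[1/4,3/4]$.

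Each $p\in\mathcal C$ defines five densities $f_1,\dots,f_5$ as follows.

1. Draw $x\sim\mu_a$, and a bit $\zeta$ which equals 1 with probability $p(x)$.
2. Form a pair of labels $(i,j)$ according to the table, resolving "or" by a fair coin.
3. Draw $y\sim v_i$ and $z\sim w_j$ independently.

All other nodes are independent with density 1.

| density | labels | total loss of $K$ | total loss of $L$ |
|---|---|---|---|
| $f_1$ | $(\zeta,*)$ | $F$ | $H$ |
| $f_2$ | $(*,\zeta)$ | $H'$ | $F'$ |
| $f_3$ | $(\zeta,\zeta)$ | $F$ | $F'$ |
| $f_4$ | $(\zeta,\zeta)$ or $(\zeta,*)$ | $F$ | $J+\lambda_b^L(f_4)$ |
| $f_5$ | $(*,\zeta)$ or $(0,*)$ | $\lambda_c^K(f_5)$ | $J$ |

Here the following functions of $d$ are used:
$$F=\lambda_b^K(f_1),\quad H=\lambda_b^L(f_1),\quad F'=\lambda_c^L(f_2),\quad H'=\lambda_c^K(f_2),\quad J=\lambda_c^L(f_4).$$

The last two columns hold up to $O(d^\gamma)$, uniformly in $p$. Indeed, each conditional density depends on a parent $y$ or $z$ only through its label. A Lipschitz partition of unity extends it to a kernel, and this kernel is Lipschitz whenever $p$ is. The terms omitted from the table belong to finitely many Lipschitz kernels which do not involve $p$.

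The repeated entries come from equal marginals. The densities $f_1,f_3,f_4$ have the same $(x,y)$-marginal. The densities $f_2,f_3$ have the same $(x,z)$-marginal, and so do $f_4,f_5$.

Put $d_0=1$ and $d_{k+1}=2d_k+\lceil d_k^{3/4}\rceil$. Then $d_k/2^k$ increases to a finite limit.

**Observation 4** There are $C$ and $n_0$, independent of $p$, such that $\mathrm{err}(d)=\max_i\mathsf E_{f_i}|\Gamma_d|+Cd^\gamma$ satisfies
$$\frac{F(d_n)}{d_n}\le8\sum_{k\ge n}\frac{\mathrm{err}(d_k)}{d_k}\qquad\text{for }n\ge n_0 .$$

*Proof.* Take $d_{k+1}$ rows from $f_4$. Except with probability $e^{-\sqrt{d_k}/6}$, at least $d_k$ of them have $z$-label $*$. Given this event, the first $d_k$ such rows form a sample from $f_1$.

These rows are selected using only the parents of $b$ in $L$. Integrating out the other $y$-values cannot increase the divergence. Also $H(d)=O(d)$ uniformly in $p$, by (4) with $q=1$. This proves the first of the inequalities
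$$\lambda_b^L(f_4,d_{k+1})\ge H(d_k)-O(1),\qquad \lambda_c^K(f_5,d_{k+1})\ge H'(d_k)-O(1).$$
The second follows in the same way from the rows with $y$-label $*$.

The lines of the table for $f_4$, for $f_5$, and for $f_1,f_2,f_3$ now give, in turn,
$$\begin{aligned}F(d_{k+1})&\ge J(d_{k+1})+H(d_k)-\mathrm{err}(d_{k+1})\\&\ge H'(d_k)+H(d_k)-2\,\mathrm{err}(d_{k+1})\\&\ge2F(d_k)-3\,\mathrm{err}(d_k)-2\,\mathrm{err}(d_{k+1}).\end{aligned}$$
Divide by $2^{k+1}$ and sum over $k\ge n$. Since $F(d)=o(d)$,
$$F(d_n)/2^n\le4\sum_{k\ge n}\mathrm{err}(d_k)/2^k .$$
Finally, $d_k/2^k\le2d_n/2^n$ for all $k\ge n$ once $n$ is large. ∎

## Sampled data II

At a given data length, sufficiently fast oscillations cannot yet be learned.

**Observation 5** Let $p_0\pm\delta\in\mathcal C$ with $\delta>0$. For every $d$ there is $p\in\mathcal C$ with $|p-p_0|\le\delta$ and $F(d)\ge\delta^2d$.

*Proof.* A non-atomic measure admits an orthonormal sequence of $\pm1$-valued functions. Approximating them gives continuous $\psi_j:\mathbf X_a\to[-1,1]$ with $\psi_j\to0$ weakly in $L^2(\mu_a)$ and $\int\psi_j^2\,d\mu_a\to1$. Put $p_j=p_0+\delta\psi_j$.

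Let $\mathrm{Ent}(p)$ be the $\mu_a$-mean of the binary entropy of $p(x)$. Binary entropy has second derivative at most $-4$, so
$$\limsup_j\mathrm{Ent}(p_j)\le\mathrm{Ent}(p_0)-2\delta^2 .$$

Reduce each $y$ to the indicator of $v_1(y)>0$, which equals $\zeta$ under $f_1$. Let $M(\boldsymbol\zeta|\mathbf x)$ be the distribution of these $d$ bits under the prior of $\theta_{b|a}$. By (S), $\ln M$ is bounded. The reduction cannot increase the divergence, so for $p=p_j$,
$$F(d)\ge\mathsf E_{p_j}(-\ln M)-d\,\mathrm{Ent}(p_j).$$

The density of $(\mathbf x,\boldsymbol\zeta)$ under $p_j$ is a product of bounded, weakly convergent factors in separate variables. Hence the first term tends to $\mathsf E_{p_0}(-\ln M)\ge d\,\mathrm{Ent}(p_0)$. Any large $j$ will do. ∎

The next fact turns a divergent sum of probabilities into an almost sure statement. Its covariance estimate is a form of a known inequality, see [Dembo et al. 2001].

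**Observation 6** Let $E_k$ be an event depending symmetrically on the first $d_k$ rows of an i.i.d. sample. If $\sum_k\mathsf P(E_k)=\infty$, then almost surely infinitely many $E_k$ occur.

*Proof.* For $k\le l$, the first $d_l$ rows contain $2^{l-k}$ disjoint blocks of $d_k$ rows. The conditional expectations of $1_{E_l}-\mathsf P(E_l)$ given the single blocks are orthogonal and have equal norms. By Bessel's inequality, each squared norm is at most $2^{k-l}\mathsf P(E_l)$. Hence
$$|\mathrm{cov}(1_{E_k},1_{E_l})|\le2^{(k-l)/2}\sqrt{\mathsf P(E_k)\mathsf P(E_l)} .$$
So the variance of $\sum_{k\le n}1_{E_k}$ is at most six times its mean. By Chebyshev's inequality these sums tend to infinity in probability. They are monotone, so they do so almost surely. ∎

*Proof of Theorem 2.* We use Baire category, as [Freedman 1965] did for inconsistency of posteriors. Put
$$P_k(p)=\sum_{i=1}^5\mathsf P_{f_i}\big(|\Gamma_{d_k}|>\omega(d_k)\big),\qquad \mathcal U_n=\Big\{p\in\mathcal C;\ \sum_{k\ge n}P_k(p)>\tfrac1{100}\Big\}.$$
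Each $P_k$ is continuous, so the sets $\mathcal U_n$ are open. They decrease with $n$. We show that they are dense.

Fix a Lipschitz $p_0$ with values in $(1/4,3/4)$ and a small $\delta>0$. Let $|p-p_0|\le\delta$ and sample from one of the densities $f_i$ defined by $p$. Put
$$\Lambda_G=\sum_{\rm rows}\ln f_i-\mathsf{LML}(G,D).$$
Since $\mathsf E\,e^{-\Lambda_G}\le1$, the negative part satisfies $\mathsf E\,\Lambda_G^-\le1$.

Let $\Psi$ be the log-likelihood ratio of $f_i$ to the corresponding density for $p_0$. It is a sum of $d$ i.i.d. terms, each bounded by $\ln3$ in absolute value and with mean between $0$ and $6\delta^2$. Applying (4) to the Lipschitz kernels for $p_0$ gives $\Lambda_G\le\Psi+O(d^\gamma)$. From here on, $\gamma<1$ and the implied constants may depend on $p_0$, but not on $p$.

It follows that $|\Gamma_d|=|\Lambda_K-\Lambda_L|\le\Psi+O(d^\gamma)+\Lambda_K^-+\Lambda_L^-$. As $\mathsf E|\Psi-\mathsf E\Psi|=O(\sqrt d)$,
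$$\mathsf E|\Gamma_d|\le\omega(d)+6\delta^2d\;\mathsf P(|\Gamma_d|>\omega(d))+O(d^\gamma).$$

Choose $p$ by Observation 5 for $d=d_n$. Observation 4 gives
$$\delta^2\le48\,\delta^2\sum_{k\ge n}P_k(p)+8\sum_{k\ge n}\frac{\omega(d_k)+O(d_k^\gamma)}{d_k}.$$
The last series converges, because $\omega(d_k)/d_k\le4\sum_{d_k\le d<2d_k}\omega(d)/d^2$. For large $n$ the last term is below $\delta^2/2$, and then $p\in\mathcal U_n$. This proves density.

By Baire's theorem, some $p$ lies in every $\mathcal U_n$, so $\sum_kP_k(p)=\infty$. The corresponding series diverges for at least one of its five densities. Since $\Gamma$ is symmetric in the rows, Observation 6 completes the proof. ∎

## An example

The priors of Theorem 3 refine only a small part of $\mathbf X_a$ at each doubling of the data length.

*Proof of Theorem 3.* **Partitions.** Let $\Pi_{15}$ consist of the cylinders of length 4. For $n\ge4$, list the cylinders of length $n$ as $C_k$, $2^n\le k<2^{n+1}$. Obtain $\Pi_k$ from $\Pi_{k-1}$ by dividing $C_k$ into cylinders of length $2^{n-1}$. Then:

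- $C_k$ is a union of cells of $\Pi_{k-1}$, and $\mu_a(C_k)\le2/k$;
- $\Pi_k$ has at most $2^{k/2}$ cells, each of diameter at most $2^{-k/8}$.

**Priors.** Independently for each kernel, draw a level $k\ge16$ with probability proportional to $\exp(-2^k/k)$. The kernel will be constant in $x$ on the cells of $\Pi_k$.

For node $a$, draw the cell probabilities uniformly from the simplex. For $b$ and $c$, draw an independent uniform probability vector for each cell and each value of the other parent, if there is one. Condition (I) holds, and the term of node $a$ cancels in $\Gamma$.

To check (R), let $q$ be Lipschitz and choose $k$ so that $2^{-k/8}$ is of the order of a small constant times $\varepsilon$. At level $k$, the event $\theta\ge e^{-\varepsilon}q$ asks each probability vector to dominate a non-negative vector with sum at most $1-\varepsilon/2$. For a uniform vector with $n$ coordinates, this has probability at least $(\varepsilon/2)^{n-1}$. There are $O(2^{k/2})$ coordinates in all, so the event has prior probability at least $\exp(-O(\varepsilon^{-8}))$.

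**Worst-case data.** Put $r=\max(|\mathbf X_b|,|\mathbf X_c|)$. The four kernels of $b$ and $c$ are bounded by $r$. Together with (4) for $q=1$, this gives $\Delta(d)=O(d)$.

**Sampled data.** For one of these four kernels, let $M_l$ be the maximum log-likelihood over kernels of level $l$. The sum of the two values $M_l$ for $K$ equals the sum for $L$, since both maximize over a joint table for $(y,z)$ in each cell. It therefore suffices to prove
$$\ln\int\prod\theta\,d\pi_G=M_k+O(d/k)\qquad\text{for }2^k\le d<2^{k+1}.$$

Level $k$ alone gives the lower bound $M_k-O(2^k/k)-O(2^{k/2}\ln d)$. Here we use that a uniform prior on a simplex of fixed dimension loses $O(\ln d)$ against maximum likelihood.

For the upper bound, the levels $l\le k$ contribute at most $e^{M_k}$ to the integral. The increment $M_l-M_{l-1}$ is at most $\ln r$ times the number of rows with $x\in C_l$. Under a bounded density these numbers are almost surely $O(d/k)$, uniformly for $k<l\le2k$, by Hoeffding's inequality and the Borel-Cantelli lemma. Also $M_l-M_k\le d\ln r$ for all $l$.

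Hence, for large $d$ and some constant $C$, we have $M_{k+i}\le M_k+Ci\,d/k$ for all $i\ge1$. Up to a constant factor, the higher levels contribute at most
$$e^{M_k}\sum_{i\ge1}\exp\Big(\frac dk\Big(Ci-\frac{2^{i-1}}{i+1}\Big)\Big)\le e^{M_k+O(d/k)} .$$
This is the required upper bound. ∎

## Conclusions

For independent priors with full support on continuous kernels, the results limit every attempt to express LML through the standard imset.

- With at least three nodes and one infinite compact sample space, the worst-case error is infinitely often linear in $d$. This is the order of the log-likelihood gain from a true edge.
- Under the further assumptions of Theorem 2, one fixed density almost surely makes the error exceed $d^{1-\varepsilon}$ infinitely often, for every $\varepsilon>0$.
- The orders $d$ and $d/\ln d$ are attainable in the example, so the two general lower bounds are essentially the best possible.

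Independence is needed for these bounds on $\Gamma$, since otherwise $K$ and $L$ could be given the same prior on joint densities.

Some questions remain open. The proof gives no numerical value of $\kappa$. The densities in Theorem 2 have zeros, and I do not know whether strictly positive ones suffice. I also do not know whether dependent priors with full support can bring LML within $o(d)$ of a regular metric.

## Literature

- B.S. Clarke, A.R. Barron: Information-theoretic asymptotics of Bayes methods, *IEEE Transactions on Information Theory* 36 (1990) 453-471.
- A. Dembo, A. Kagan, L.A. Shepp: Remarks on the maximum correlation coefficient, *Bernoulli* 7 (2001) 343-350.
- A. Dembo, O. Zeitouni: Large Deviations Techniques and Applications, 2nd edition, Springer 1998.
- A. Dhir, S. Power, M. van der Wilk: Bivariate causal discovery using Bayesian model selection, *ICML* 2024, arXiv:2306.02931.
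- D.A. Freedman: On the asymptotic behavior of Bayes estimates in the discrete case II, *Annals of Mathematical Statistics* 36 (1965) 454-456.
- N. Friedman, I. Nachman: Gaussian process networks, *UAI* 2000.
- D. Geiger, D. Heckerman: A characterization of the Dirichlet distribution through global and local parameter independence, *Annals of Statistics* 25 (1997) 1344-1369.
- D. Geiger, D. Heckerman: Parameter priors for directed acyclic graphical models and the characterization of several probability distributions, *Annals of Statistics* 30 (2002) 1412-1440.
- S. Ghosal, J.K. Ghosh, A.W. van der Vaart: Convergence rates of posterior distributions, *Annals of Statistics* 28 (2000) 500-531.
- E. Giudice, J. Kuipers, G. Moffa: A Bayesian take on Gaussian process networks, *NeurIPS* 2023, arXiv:2306.11380.
- D. Heckerman, D. Geiger, D.M. Chickering: Learning Bayesian networks: the combination of knowledge and statistical data, *Machine Learning* 20 (1995) 197-243.
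- D. Rusakov, D. Geiger: On parameter priors for discrete DAG models, *AISTATS* 2001.
- D.J. Spiegelhalter, S.L. Lauritzen: Sequential updating of conditional probabilities on directed graphical structures, *Networks* 20 (1990) 579-605.
- M. Studený: An algebraic approach to learning Bayesian networks, Seventh Valencia International Meeting on Bayesian Statistics, Tenerife 2002.
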